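\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\J}{\mbox{-}}

\begin{document}

\begin{center}
{\bf SHORT SOLUTIONS ON LARGE PEG SOLITAIRE BOARDS,\\ WITH AND WITHOUT DIAGONAL JUMPS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\bf Abstract}
\noindent
We ask how many moves are needed to reduce a board of $N$ holes, full except for one vacancy, to a single peg, where consecutive jumps by one peg count as one move. With diagonal jumps, we prove that every board needs at least $(N-1)/10$ moves, and that the central game on a large diamond can be won in at most $(3/25+o(1))N$. With ordinary jumps only, we prove that the shortest solution on the $n\times n$ board, over all starting and finishing holes, has $n^2/4+O(n)$ moves. Thus Merson's bound of 1962 is asymptotically sharp. On triangular boards we improve both of the known asymptotic bounds, from $N/7$ and $N/4$ to $N/6$ and $3N/14$.

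\section*{\normalsize 1. Introduction}

A peg solitaire board is a finite set of lattice points, called holes. A \textbf{jump} takes a peg over an adjacent peg into the empty hole beyond, and the peg in the middle is removed. In \textbf{4-move} solitaire the jumps follow the rows and columns of the square lattice. In \textbf{8-move} solitaire they may also follow both diagonals, and in \textbf{6-move} solitaire they follow the three directions of the triangular lattice \cite{Beasley,Diagonal}.

A \textbf{single vacancy to single survivor (SVSS)} problem starts with one hole empty and ends with one peg. It is the \textbf{central game} if the vacancy and the survivor are both at the center. A \textbf{move} is a run of consecutive jumps by one peg, and the \textbf{length} of a solution is its number of moves.

We write $N$ for the number of holes, and pair each game with a family of boards. We play 4-move solitaire on $Square(n)$, which has $N=n^2$, and 6-move solitaire on $Triangle(n)$, which has $N=n(n+1)/2$. We play 8-move solitaire on $Diamond(n)$, the set $|x|+|y|\le n-1$, which has $N=n^2+(n-1)^2$.

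Most work on short solutions concerns individual boards. In 1962 Merson divided $Square(6)$ into 16 regions, none of which can lose its first peg until a move starts inside it. On $Square(8)$ his argument shows that 24 moves are needed, and Harris found a solution in 25 \cite{Recent}. For 8-move solitaire, Bell \cite{Diagonal} showed that the central games on $Diamond(3)$, $Diamond(4)$ and $Diamond(5)$ take 7, 10 and 11 moves, and he observed that a larger board may have a shorter solution. Search methods have since been improved \cite{BK}, but they treat one board at a time.

The only asymptotic study we know of is Bell's, for triangular boards \cite{Unlimited,Triangular}. Disjoint Merson regions give a lower bound of about $N/7$. For even $n$ he reaches about $N/4$, by using single jumps to prepare a very long final move. So a shortest solution on these boards removes, asymptotically, between 4 and 7 pegs per move.

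We will narrow this range to between $14/3$ and 6. We will also show that the corresponding figure is exactly 4 on $Square(n)$, and lies between $25/3$ and 10 on $Diamond(n)$. The lower bounds on length come from counting all translates of a Merson region, overlapping or not. The upper bounds come from periodic sequences of moves that clear long strips, together with a general method for turning these into complete solutions.

\section*{\normalsize 2. Lower bounds}

{\bf Theorem 1} On any board with $N\ge3$ holes, every solution to an SVSS problem has length at least $(N-1)/4$ in 4-move solitaire, $(N-1)/6$ in 6-move solitaire, and $(N-1)/10$ in 8-move solitaire.

{\it Proof:} In the three games let $K$ be, respectively, the $2\times2$ block, the hexagon of 7 holes, and the $4\times4$ block without its corners. The block is Merson's, the hexagon is used in \cite{Unlimited}, and an interior region for 8-move solitaire is used in \cite{Diagonal}.

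A line in a jump direction that meets $K$ meets it in an interval of at least two holes. These intervals have lengths $2,2$ for the block and $2,3,2$ for the hexagon. For the third shape they have lengths $2,4,4,2$ along rows or columns, and $2,3,2,3,2$ along diagonals. So at most $w$ such lines in any one direction meet $K$, where $w=2$, 3 or 5.

Consider all translates of $K$, including those that extend off the board. Call a translate \textbf{open} once some hole of the board inside it has been empty. At the start exactly $|K|$ translates are open. Every hole is empty at some time, so at the end every translate that meets the board is open. There are at least $N+|K|-1$ of these, by the elementary inequality $|A+B|\ge|A|+|B|-1$ for finite sets of lattice points.

Now take a jump from $a$ over $b$ into $c$. A translate containing $b$ also contains $a$ or $c$, and those containing $c$ are already open. Any translate opened by the jump therefore contains $a$ and not $c$. If the jump is not the first of its move, then $a$ has been empty and nothing is opened. If it is the first, then $a$ must be one of the last two holes of its interval, in the direction of the jump. So a move opens at most $2w$ translates, and at least $(N-1)/2w$ moves are needed. \hfill$\Box$

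\section*{\normalsize 3. From strips to boards}

From now on we use coordinates $(x,y)$ suited to all three games. The jump directions are $(1,0)$ and $(0,1)$ in 4-move solitaire. The 6-move game adds $(-1,1)$, and the 8-move game adds $(-1,2)$ as well. A \textbf{row} has constant $y$, a \textbf{column} has constant $x$, and $y$ increases upward. Two holes are adjacent if they differ by a jump direction.

To recognize the last two games, put $v=2x+y$ and write $v_y$ for the hole $(x,y)$. The holes are the $v_y$ with $v\equiv y \pmod 2$. A 6-move jump changes $(v,y)$ by $(\pm4,0)$ or $(\pm2,\pm2)$, and an 8-move jump may also change it by $(0,\pm4)$. The latter is the usual grid turned through $45^\circ$. Thus $Diamond(n)$ is the set $0\le v,y\le 2n-2$, while $Triangle(n)$ is the set $x,y\ge0$, $x+y\le n-1$. We record a move by listing the holes its peg visits.

\subsection*{\normalsize 3.1 Reversibility and packages}

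The \textbf{complement} of a position interchanges full and empty holes. All three games are \textbf{reversible}: if some jumps lead from $A$ to $B$, the same jumps in the opposite order lead from the complement of $B$ to that of $A$ \cite{WW,Diagonal}.

A \textbf{package} is a set $S$ of holes together with two non-adjacent holes outside it, the \textbf{catalyst}, having the following property. If $S$ is full and the catalyst holes are \textbf{unlike} (one full, one empty), then jumps among these holes can empty $S$ and restore the catalyst. By reversibility it is enough to check one of the two unlike states. The idea is classical \cite{Beasley,WW}. We need three packages, each of which can be laid out along any two jump directions.

\begin{enumerate}
\item A \textbf{triple} is three consecutive holes in line. The catalyst lies on the two sides of one end hole, along another line. The catalyst peg jumps over this end, the far peg of the triple jumps into it, and the catalyst peg jumps back. We say that the triple is \textbf{purged}.
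\item A \textbf{bar} is a rectangle of three rows of any length. The catalyst consists of the two holes just beyond the ends of its bottom row. We purge its columns in turn, starting beside the empty catalyst hole.
\item A \textbf{cell} is the block $\{0,1,2\}\times\{1,2,3\}$, with catalyst $(0,0)$, $(2,0)$. Its nine jumps are in Appendix A.
\end{enumerate}

The next lemma lets us \textbf{attach} a package to a board. Bell extends triangular boards in a similar way \cite{Triangular}.

{\bf Lemma 1} Suppose an SVSS problem is solvable on a board $B$. Let $S$ be a package disjoint from $B$, with its catalyst in $B$. Then the problem with the same starting and finishing holes is solvable on $B\cup S$. Likewise, if $B$ is a package and $S$ also avoids its catalyst, then $B\cup S$ is a package.

{\it Proof:} Let $a,b$ be the catalyst of $S$. Some jump in the play on $B$ changes $a$. If it also changes $b$, then $a$ and $b$ are its two ends, and are unlike. Otherwise they are unlike just before or just after it. Insert the jumps for $S$ at that moment. \hfill$\Box$

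\subsection*{\normalsize 3.2 Fronts}

In this subsection the rows are infinite. A row is \textbf{blunt at $\ell$} if its pegs are at all $x\ge\ell$. It is \textbf{pointed at $\ell$} if its pegs are at $\ell$ and all $x\ge\ell+2$. We abbreviate these as $\ell$ and $\ell^*$, and put $r=\ell$ and $r=\ell+2$ respectively.

A \textbf{front} of height $h$ is a position in which each of the rows $1,\dots,h$ is blunt or pointed, with values $\ell_y$ and $r_y$, while row 0 is empty and row $h+1$ is full. It is \textbf{flat} if rows $1,\dots,h$ are all blunt at the same column. When $3\mid h$, a flat front can be advanced one column by purging triples. We will use two conditions on a front:
\begin{align*}
\text{(A)}\quad & r_{y+1}\le \ell_y+2 &&\text{for every blunt row } y<h,\\
\text{(B)}\quad & \ell_y\le \ell_{y-1}+2 &&\text{for every blunt row } y>1.
\end{align*}
Taking the complement and turning it through $180^\circ$ gives the \textbf{dual} front. This preserves the type of each row and replaces $(\ell,r)$ by $(1-r,1-\ell)$, so it interchanges (A) and (B).

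{\bf Lemma 2} Let $F$ satisfy (A) and $F'$ satisfy (B), with the same type in each row. Suppose each $\ell'_y-\ell_y$ is at least 6, is divisible by 3 for blunt rows, and is even for pointed rows. Then we can play from $F$ to $F'$. We call this \textbf{cutting back}.

{\it Proof:} Treat the rows from the bottom up. A row pointed at $\ell$ becomes pointed at $\ell+2$ after the jumps from $\ell+3$ to $\ell+1$ and from $\ell$ to $\ell+2$.

In a blunt row, purge triples from left to right. The catalyst lies above and below the right end of each triple, except that for the last triple we use the left end. Each column $x$ so used has $\ell_y+2\le x\le\ell'_y-3$. The hole above is then full by (A), and the hole below is empty by (B). \hfill$\Box$

To change the types of rows we must respect the position class, which we describe using the field $\{0,1,\omega,\omega^2\}$ of four elements, following de Bruijn \cite{deBruijn}. Give row $y$ the \textbf{label} $a_y=\omega^{\ell_y}$ if it is blunt, and $a_y=0$ if it is pointed. The front is \textbf{balanced} if $\sum a_yX^y$ is divisible by $1+X+X^2$, that is, if it vanishes at $\omega$ and $\omega^2$.

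A flat front with $3\mid h$ is balanced. Duality reverses the labels and replaces $a$ by $\omega a^2$, so it preserves balance. A front made of $6k$ copies of a smaller one, each displaced from the last by the same vector, is also balanced. Indeed, at $X=\omega$ or $\omega^2$ its sum has a factor $1+\zeta+\dots+\zeta^{6k-1}$ with $\zeta^3=1$, and this is zero in characteristic 2.

Call three consecutive rows \textbf{workable} if at most one of them is pointed.

{\bf Lemma 3} Let $F$ be a balanced front whose height is divisible by 3, and which has three workable rows. If $F$ satisfies (A), we can play from $F$ to a flat front. If $F$ satisfies (B), we can play from a flat front to $F$.

{\it Proof:} By duality and reversibility, we need only prove the first statement. We begin by showing that any $c\ne0$ can be added to the labels of three workable rows $y,y+1,y+2$, keeping (A) and all other labels.

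Choose a large $j$. Suppose we can cut back so that the three rows are as in the ``before'' line of this table:
\begin{center}
\begin{tabular}{|l|ccc|cccc|}
\hline
 & \multicolumn{3}{c|}{row $y$} & \multicolumn{4}{c|}{row $y+1$ or $y+2$}\\
\hline
before & $j+1$ & $j+2$ & $(j-1)^*$ & $j$ & $j-1$ & $j-2$ & $j^*$\\
after & $j$ & $j^*$ & $j-1$ & $j+1$ & $(j-1)^*$ & $j$ & $j+2$\\
\hline
\end{tabular}
\end{center}
Place the other rows so that $\ell_1\ge\dots\ge\ell_{y-1}\ge j+2$ and $j-2\ge\ell_{y+3}\ge\dots\ge\ell_h$. Such a front satisfies (B), so only the congruences in Lemma 2 are in question.

Play $(j,y+2)\J(j,y)$. In any of the upper two rows that was blunt at $j-2$, also jump from $j-2$ to $j$. This gives the ``after'' line, and adds $\omega^{j+2}$ to each of the three labels. All three rows now have $r\le j+2$, and the blunt ones have $\ell\ge j$ unless row $y$ was pointed. In that case row $y+1$ was blunt, so now $r_{y+1}\le j+1$. Hence (A) holds.

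The equation $\omega^{j+2}=c$ fixes $j$ modulo 3, and a pointed row fixes $j$ modulo 2. The congruences can therefore be met unless $a_y=\omega^j=\omega c$. In that case we add $\omega^2c$ and then $\omega c$. Row $y$ has labels $\omega c$ and $c$ before these two steps, so neither step is exceptional. The first step may leave both upper rows pointed. They are then pointed at the same column, so the second step is still possible.

In particular, three workable rows can all be made blunt: add a field element different from each of their labels. A row next to two consecutive blunt rows forms a workable set with them. So we can spread upward and downward until the whole front is blunt. Balance is preserved throughout.

Now take $y=1,\dots,h-2$ in turn, assuming that the rows below $y$ have label 1 and the rows above $y$ are blunt. Add $a_y+1$ to rows $y,y+1,y+2$. If $y\le h-4$, rows $y+2,y+3,y+4$ are workable, and making them blunt restores the assumption. Once rows $1,\dots,h-3$ have label 1, the polynomial $\sum(a_i+1)X^i$ is a multiple of $1+X+X^2$ supported on the last three rows. These rows therefore have equal labels, and are blunt because row $h$ is. The final step makes all their labels 1. Lemma 2 then gives a flat front. \hfill$\Box$

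\subsection*{\normalsize 3.3 Mowers}

A \textbf{mower} of height $h$ and cost $m$ is a pair of fronts $F,G$ of height $h$ with these properties:
\begin{enumerate}
\item $F$ satisfies (B), $G$ satisfies (A), and each has three workable rows.
\item For every large $t$, we can play from $F$ to the translate of $G$ by $2t$ columns in at most $mt+O(1)$ moves. The play uses only rows $0,\dots,h$, and only columns between $-O(1)$ and $2t+O(1)$.
\end{enumerate}

{\bf Theorem 2} Suppose one of the three games has a mower of height $h$ and cost $m$. Then for all large $n$ there is a solution of length at most $\frac{m}{2h}N+O(n)$ to some SVSS problem on its board $Square(n)$, $Triangle(n)$ or $Diamond(n)$. On $Diamond(n)$ the problem can be taken to be the central game. The implied constants depend on the mower.

{\it Proof:} We first solve a problem on a thin part of the board, the \textbf{spine}. We then attach packages called \textbf{towers} along the sides, and finally clear the \textbf{fields} between the towers.

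{\it The square.} Appendix A solves a problem on each of the rectangles $3\times6$, $4\times4$ and $5\times5$. Choose the one whose sides are congruent to $n$ modulo 3. Place it so that its four margins are positive multiples of 3.

A straight side of length at least 6 can be given three more rows: attach a cell at each end, and a bar in any space between them. Attach one cell to the right side of our rectangle, flush with its top edge. We can now extend the top, left and bottom sides in turn. Last we extend the right side, where one of the two cells is already in place. The rectangle has grown by 3 in every direction. Extend it left and right to the edges of the board, and call the result the spine.

At each end of the spine, stack cells up to the top edge. By Lemma 1 each stack is a single package, with its catalyst in the spine. These are two towers, and the holes between them form a field. Do the same below the spine. Each field divides into \textbf{bands} of three rows, and each band is a bar with one catalyst hole in each tower.

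{\it The diamond.} Use the coordinates $(v/2,y/2)$. The \textbf{even} holes are the integer points of $[0,n-1]^2$, and the \textbf{odd} holes are the centers of its unit squares. Each kind carries a copy of 4-move solitaire.

Let $k\in\{3,4,5\}$ be congruent to $n$ modulo 3, and let $o$ be the multiple of 3 with $o\le(n-1)/2<o+3$. Take the even holes of $[o,o+k-1]^2$. For $k=4,5$, add the odd holes inside this square, to obtain a copy of $Diamond(k)$. For $k=3$, add the odd holes of $[o-\frac12,o+\frac52]^2$, to obtain a copy of $Diamond(4)$. In each case the copy contains the center of the board. Bell proved that every SVSS problem on $Diamond(4)$ and $Diamond(5)$ is solvable in 8-move solitaire \cite[Theorem 1]{Diagonal}, so we can start and finish there.

Extend the even holes to a spine just as on the square. The odd holes within this spine that have not yet been used form a rectangle with a smaller rectangle removed. For $k=4,5$ all four margins are multiples of 3. For $k=3$ the smaller rectangle is $4\times4$ and the margins are congruent to 2, so a pinwheel cut gives four rectangles, each with a side divisible by 3. In either case these odd holes split into triples. Each has a catalyst among the even holes of the spine, so we attach them all.

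Build the towers from cells of even holes as before, and attach the two triples of odd holes inside and just before each cell, on the side facing the spine. The towers then contain all holes outside the spine with $v\le4$ or $v\ge2n-6$. Here a band has six rows, and consists of a bar of even holes and a bar of odd holes.

{\it The triangle.} For the spine take $Triangle(k)$ at the top corner, where $k\in\{6,7,8\}$ is congruent to $n$ modulo 3. It has a solvable SVSS problem \cite[Theorem 2.1]{Triangular}. Hang a tower of cells from each end of its bottom row, one in direction $(0,-1)$ and one in direction $(1,-1)$.

A band has three rows. Suppose the left tower is empty and the right one is full. Purge the columns of the band until its rows have 3, 2 and 1 pegs, and translate so that they start at $(0,1)$, $(0,2)$ and $(0,3)$. Then play
\[
(1,3)\J(-1,3),\quad (1,1)\J(1,3),\quad (3,1)\J(1,1),\quad (0,1)\J(2,1),\quad (-1,3)\J(1,1)\J(3,1).
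\]
This empties the band and restores the towers. By reversibility the band can also be cleared when the states of the towers are interchanged.

{\it Clearing a field.} On all three boards, insert the jumps of each tower into the solution on the spine as an uninterrupted sequence. For each field there is then a moment when one of its towers is empty and the other is full. We clear the field at that moment. After a half-turn, if needed, the empty tower is on the left.

Row $y$ of the field is an interval $p_y\le x<q_y$. Both $p_y$ and $q_y$ change by at most 1 from row to row, and the differences $p_{y+2}-p_y$ and $q_{y+2}-q_y$ are constant. Work from the bottom up. Clear the first band as above, then successive \textbf{slabs} of $12h$ rows, and then the remaining bands, of which we leave at least one and at most $O(1)$. Near the corner of the triangle, $O(1)$ slabs may be too short for what follows, and we clear these by bands too.

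A slab has an empty row below it and a full row above. We must play from the front $P$ which is blunt at the $p_y$ to the front $Q$ which is blunt at the $q_y$. Both satisfy (A) and (B). Both are balanced, being $6h$ copies of a front of height 2.

Stack twelve copies of the mower, each $s$ columns to the left of the one below. If the constant $s$ is large, the stacked starting front $\bar F$ satisfies (B) and the stacked finishing front $\bar G$ satisfies (A). Both are balanced. The copies can be run one after another from the bottom, since each leaves its top row empty wherever the next needs its row 0. By Lemma 3 we can play through suitable translates of
\[
P\ \longrightarrow\ \text{flat}\ \longrightarrow\ \bar F\ \longrightarrow\ \bar G\ \longrightarrow\ \text{flat}\ \longrightarrow\ Q .
\]
The middle arrow takes at most $12mt+O(1)$ moves, and the other four are fixed finite sequences.

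To keep these sequences away from the towers, we start by cutting back $P$ through a large constant distance, and we end by cutting back through the same distance to $Q$. The catalysts for row $y$ in these two steps lie in columns $p_y+2\le x\le q_y-3$, so they are in the field and have the states that Lemma 2 requires. If the slab has width $L+O(1)$, we take $t=L/2-O(1)$, and advance the second flat front one more column if necessary.

The slab has $12hL+O(1)$ holes and is cleared in at most $6mL+O(1)$ moves. There are $O(n)$ slabs. The spine, towers and separately cleared bands have $O(n)$ holes, and so account for $O(n)$ jumps. \hfill$\Box$

\section*{\normalsize 4. Short solutions}

{\bf Theorem 3} As $n\to\infty$:
\begin{enumerate}
\item In 8-move solitaire, the central game on $Diamond(n)$ has a solution of length at most $(3/25+o(1))N$.
\item In 6-move solitaire, some SVSS problem on $Triangle(n)$ has a solution of length at most $(3/14+o(1))N$.
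\item In 4-move solitaire, some SVSS problem on $Square(n)$ has a solution of length $N/4+O(n)$.
\end{enumerate}

The next three subsections prove the three parts by constructing mowers. In the first two we use the notation $v_y$, and describe a row by the value of $v$ at its first peg. A row $4^*$ thus has pegs at $v=4,8,10,12,\dots$. When $\ell$ and $r$ are measured by $v$, the constant 2 in (A) and (B) becomes 5.

These two mowers repeat a \textbf{round} of jumps, increasing $v$ by 4 each time. A round ends with a few \textbf{sweeping jumps} along rows. Each starts where the sweeping jump of the previous round in that row ended, and its three holes are never used again except by sweeping jumps. We may therefore postpone all sweeping jumps until after the last round, where they form one move per row. They do not contribute to the cost.

\subsection*{\normalsize 4.1 8-move solitaire}

Fix $k\ge2$. The mower is made of $k$ \textbf{units} of 25 rows, each displaced from the one below by $(v,y)=(-1,25)$. The top unit lacks its last three rows. In the coordinates of a unit, a round consists of the following paths, in order:
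\begin{align*}
M_1&:\ 13_1\J9_1\J7_3\J5_5\J3_7\J5_9\J7_{11}\J9_9\J9_5\J9_1\\
M_2&:\ 8_{22}\J8_{18}\J8_{14}\J8_{10}\\
M_3&:\ 14_{22}\J10_{22}\J8_{20}\J6_{18}\J4_{16}\J6_{14}\J8_{12}\J10_{14}\J10_{18}\J10_{22}\\
M_4&:\ 13_9\J9_9\J9_{13}\\
M_5&:\ 15_5\J11_5\J9_7\J11_9\J9_{11}\J7_9\\
M_6&:\ 14_{14}\J10_{14}\J10_{10}\\
M_7&:\ 16_{18}\J12_{18}\J10_{16}\J12_{14}\J10_{12}\J8_{14}\\
M_8&:\ 11_1\J11_5\J11_9\J11_{13}.
\end{align*}
The sweeping jumps are
\[
4_2\J8_2,\quad 2_4\J6_4,\quad 1_9\J5_9,\quad 2_{14}\J6_{14},\quad 3_{19}\J7_{19},\quad 5_{21}\J9_{21}.
\]

The pegs for $M_2$ and $M_8$ come from the neighboring units. The path $M_1$ of the unit above ends at $8_{26}$, and its peg continues with $8_{26}\J8_{22}$ and our $M_2$. Our $M_3$ continues with $10_{22}\J10_{26}$ and the path $M_8$ of the unit above. An interior unit therefore starts only six moves, in rows 1, 5, 9, 14, 18 and 22. If such rows were always four apart we would remove 8 pegs per move. The gain comes from the wider gap between rows 9 and 14, which all eight paths help to clear.

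The two outer rows of the mower are treated differently. In the bottom unit, $M_1$ omits its first jump and stops at $9_1$, the path $M_8$ is a move of its own, and there is an extra sweeping jump $7_1\J11_1$. In the top unit, $M_3$ omits its first jump and stops at $10_{22}$, the path $M_2$ is a move of its own, and there is an extra sweeping jump $4_{22}\J8_{22}$.

We schedule a round as follows. Play $M_1$, with its continuation, in each unit from the bottom up, and then $M_2$ in the top unit. Next, in each unit from the top down, play $M_3$ with its continuation, followed by $M_4,\dots,M_7$. Finish with $M_8$ in the bottom unit. Every unit sees its paths in the order $M_1,\dots,M_8$, and there are $6k+2$ moves.

\begin{table}[htbp]
\centering
\footnotesize
\setlength{\tabcolsep}{4pt}
\begin{tabular}{|c|*{13}{c}|}
\hline
row &1&2&3&4&5&6&7&8&9&10&11&12&13\\
\hline
$F$ &15 $[7^*]$&8&9&6&7&8&9&8&$5^*$&10 [8]&9&8 [10]&11\\
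$H$ &11 [7]&4&9&2&13&$4^*$&9&$4^*$&1, 3; 11&6&9&8&7\\
$G$ &11 [7]&4&9&8&13&$4^*$&9&$4^*$&$5^*$&$6^*$&11&10&$7^*$\\
\hline
\end{tabular}

\medskip
\begin{tabular}{|c|*{12}{c}|}
\hline
row &14&15&16&17&18&19&20&21&22&23&24&25\\
\hline
$F$ &$6^*$&9&8 [10]&9&14&7&8 [10]&9&10 $[8^*]$&13&8&13\\
$H$ &2, 4; 12&$5^*$&8&$5^*$&14&3&8&5&12 [4]&&8&\\
$G$ &10&$5^*$&8&$5^*$&14&3&8&11 [5]&12 [4]&9&8&9\\
\hline
\end{tabular}
\caption{One unit of the 8-move mower. Brackets give the values in the bottom unit for row 1, and in the top unit for the other rows. The entry ``1, 3; 11'' means pegs at 1 and 3, and a full row from 11 on.}
\label{mower}
\end{table}

Playing a round from the position $H$ of Table~\ref{mower} gives $H$ again, with $v$ increased by 4. Rows 23 and 25 are not touched. As a check, after $M_1$, $M_2$, $M_3$ and the jumps between units, the rows of an interior unit are
\begin{align*}
\text{rows 1--11:}\quad &15,\ (4,6;10),\ 11,\ (2,4;8),\ 13,\ 8,\ 11,\ 8,\ (1,3;11),\ 8,\ 9,\\
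\text{rows 12--22:}\quad &10,\ 11,\ (2,4;12),\ 9,\ 12,\ 9,\ 14,\ (3,5;9),\ 12,\ (5,7;11),\ 16,
\end{align*}
and row 24 is 12. Since $H$ is not a front, we must still explain how to start and stop.

Start from the front $F$ of Table~\ref{mower}. In every unit, purge the first three pegs of row 5 with catalyst $8_4,6_6$. In every unit but the top one, purge the first three pegs of row 22 with catalyst $9_{21},11_{23}$. Now play a shortened first round. In it, $M_1$ starts from $9_9$, $M_3$ starts from $10_{14}$, the top unit omits $M_2$, and the only sweeping jump is the one in the bottom row. The result is $H$ with $v$ increased by 4. Play $t-1$ further rounds, followed by the postponed sweeping jumps.

Put $z=8+4t$. In every unit but the top one, the single move
\[
z_{24}\J(z-2)_{22}\J(z-4)_{24}\J\cdots\J14_{22}\J12_{24}\J14_{26}\J16_{24}\J\cdots\J z_{24}
\]
clears rows 23 and 25 up to $z$. Subtract $4t$ from all values of $v$, and in every unit play
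\[
9_{13}\J9_9,\qquad 1_9\J5_9,\qquad 8_{10}\J8_{14},\qquad 2_{14}\J6_{14}\J10_{14}.
\]
Purge the first three pegs of row 4 with catalyst $6_2,6_6$. Except in the top unit, also purge those of row 21 with catalyst $8_{20},10_{22}$. We have reached the front $G$.

Table~\ref{mower} shows that $F$ satisfies (B), that $G$ satisfies (A), and that rows 2, 3, 4 are workable in both. So we have a mower of height $25k-3$ and cost $6k+2$. By Theorem 2 the central game has a solution of length at most
\[
\frac{6k+2}{50k-6}\,N+O(n).
\]
Since $k$ is arbitrary, part 1 of Theorem 3 follows.

\subsection*{\normalsize 4.2 6-move solitaire}

This mower has a bottom row 1, and $k\ge2$ units above it. The first unit occupies rows $2,\dots,8$, and each later one is displaced from the one below by $(v,y)=(1,7)$. In each unit a round consists of
\begin{align*}
M_1&:\ 11_3\J7_3\J5_5, & M_2&:\ 12_6\J8_6\J6_4\J4_6,\\
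M_3&:\ 7_1\J9_3\J7_5, & M_4&:\ 8_8\J4_8\J2_6\J6_6\J8_4\J10_6\J8_8,
\end{align*}
and the sweeping jump $4_2\J8_2$. The hole $8_8$ is $7_1$ for the unit above, and $M_4$ continues as that unit's $M_3$. In the bottom unit, $M_3$ is preceded by $11_1\J7_1$. In the top unit we use instead
\[
M_2:\ 12_6\J8_6\J4_6\J6_4\J8_6,\qquad M_4:\ 12_8\J8_8\J10_6\J6_6\J8_4\J10_6,
\]
and add the sweeping jump $5_7\J9_7$.

Play $M_1$ and $M_2$ in every unit, then $M_3$ in the bottom unit, and then $M_4$ with its continuation in each unit from the bottom up. This takes $3k+1$ moves.

Let $F$ be the front in which row 1 is 9, and rows $2,\dots,8$ of each unit are
\[
4,\ 9,\ 6,\ 7,\ 10,\ 3^*,\ 6\qquad(\text{in the top unit: } 4,\ 9,\ 6,\ 7,\ 6^*,\ 5,\ 10).
\]
It satisfies both (A) and (B), its first three rows are blunt, and a round reproduces it with $v$ increased by 4. Taking $G=F$, we have a mower of height $7k+1$ and cost $3k+1$. Since $(3k+1)/(14k+2)$ tends to $3/14$, Theorem 2 gives part 2 of Theorem 3.

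\subsection*{\normalsize 4.3 4-move solitaire}

We return to the coordinates $(x,y)$. Let $F$ have rows $1,\dots,4$ blunt at $2,0,0,1$. Purge the first three pegs of row 3 with catalyst $(0,2),(0,4)$, and play
\[
(2,2)\J(2,0),\quad (3,2)\J(3,0),\quad (5,2)\J(3,2),\quad (0,2)\J(2,2)\J(4,2),\quad (3,4)\J(3,2).
\]
Put $z=2t+3$. For $x=5,7,\dots,z$, play the two moves
\[
(x+2,2)\J(x,2)\J(x,0),\qquad (x,4)\J(x,2).
\]
Next play
\[
(2,0)\J(4,0)\J\cdots\J(z+1,0)\J(z+1,2),\qquad (4,2)\J(6,2)\J\cdots\J(z-1,2).
\]
Purge the pegs at $z-1,z,z+1$ in row 2 with catalyst $(z+1,1),(z+1,3)$, and finish with
\[
(z+2,3)\J(z,3)\J\cdots\J(3,3)\J(3,1)\J(5,1)\J\cdots\J(z,1),\qquad (1,4)\J(3,4)\J\cdots\J(z,4).
\]

Row 0 is empty again, and rows $1,\dots,4$ are $z^*$, $z+3$, $z+3$, $z$. The starting front satisfies (B), the finishing front satisfies (A), and rows 2, 3, 4 are blunt in both. This is a mower of height 4 and cost 2. Together with Theorems 1 and 2, it completes the proof of Theorem 3. \hfill$\Box$

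\section*{\normalsize 5. Conclusions}

Table~\ref{summary} expresses our bounds as the average number of pegs removed per move by a shortest solution, as $n\to\infty$. The last column holds for every SVSS problem on large boards of any shape.

\begin{table}[htbp]
\centering
\begin{tabular}{|l|l|l|c|c|}
\hline
Game & Board & Problem & at least & at most\\
\hline\hline
4-move & $Square(n)$ & best SVSS problem & 4 & 4\\
6-move & $Triangle(n)$ & best SVSS problem & $14/3$ & 6\\
8-move & $Diamond(n)$ & central game & $25/3$ & 10\\
\hline
\end{tabular}
\caption{Pegs removed per move in a shortest solution, up to $o(1)$.}
\label{summary}
\end{table}

Since $3/25<1/8$, the central game on a large diamond takes fewer than half as many moves as any 4-move SVSS problem with the same number of holes.

We have not found the exact constants for 6-move and 8-move solitaire, nor shown that the averages converge in these games. The proof of Theorem 1 takes no account of where a move ends, although a peg left there must later be moved or captured. Using this may give a stronger lower bound. In the other direction, Theorem 2 turns any better mower into a better upper bound, and mowers with a short period could be sought by computer.

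\section*{\normalsize Appendix A. Solutions}

Columns are labeled a, b, c, \ldots\ and rows 1, 2, 3, \ldots. All jumps are along rows and columns.

\noindent\textbf{The cell} a2 to c4, with a1 empty and c1 full:\newline
a3-a1, c2-a2, a1-a3, c4-c2, a4-a2, b4-b2, c1-c3, a2-c2, c3-c1.

\noindent\textbf{The $3\times6$ board}, with a1 vacant:\newline
a3-a1, a5-a3, c5-a5, a6-a4, c6-a6, a3-a5, a6-a4, c2-a2, a1-a3, c4-c2, a4-a2, b4-b2, c1-c3, a2-c2, c3-c1-a1.

\noindent\textbf{The $4\times4$ board}, with a2 vacant:\newline
a4-a2, a1-a3, c2-a2, c4-c2, d2-b2, d4-d2, d1-d3, a2-c2, c1-c3, b4-b2, d3-b3, a3-c3, b1-b3-d3.

\noindent\textbf{The $5\times5$ board}, with c1 vacant:\newline
a1-c1, d1-b1, c3-c1, e3-c3, e1-e3, b1-d1, b3-d3, c5-c3, e5-c5, d3-b3, a3-c3, a5-a3, a2-c2-c4, d1-d3, e3-c3, c4-c2, e4-c4, c5-c3, c2-c4, b5-b3, a3-c3-c5.

\end{document}
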